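# The trade-off between constraint relaxation and number of scenarios in stochastic control with disturbance feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the control of a linear system over a horizon $M$, with norm constraints that must hold jointly with probability $1-\epsilon$. The disturbance may be arbitrarily dependent over time and is accessed through samples. The relaxation technique of Deori, Garatti and Prandini is certified with order $M^2/\epsilon$ scenarios. We ask how far this number can be lowered by any method that may enlarge the constraint bounds by a factor $\kappa$ even when they are feasible. For a scalar system with state bounds, $\epsilon\le1/10$ and a fixed confidence of at least $3/4$, the answer is of order $(M+M^2/\kappa^2)/\epsilon$. The bounds match for every fixed $\kappa$ and uniformly over $\kappa\ge\ln^2M$, and they differ by at most a factor $O(\ln\ln M)$ otherwise. The lower bound also covers nonlinear policies. The upper bound extends to every linear system with fixed dimensions and a fixed number of constraints per step, provided that all constraints can be relaxed. If input bounds cannot be relaxed, then for every $\kappa$ a second-order example still needs order $M^2/\epsilon$ scenarios.

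## 1. Introduction

This paper is concerned with the number of disturbance samples needed to design a constrained control policy for the system
$$
x_{t+1}=Ax_t+Bu_t+B_ww_t,\qquad t=0,\dots,M-1, \tag{1}
$$
where $x_0$ is given and $w_t\in\mathbb R^{n_w}$. The sequence $\mathbf w=(w_0,\dots,w_{M-1})$ has an arbitrary distribution $\mathbb P$. Past disturbances are available to the controller. An *affine policy*, [2], has the form
$$
u_t=\gamma_t+\sum_{\tau<t}\theta_{t,\tau}w_\tau ,
$$
and its parameters are collected in a vector $\lambda$. The constraints are
$$
\|y_j\|\le\bar y_j,\qquad j=1,\dots,p, \tag{2}
$$
where each $y_j\in\mathbb R^\nu$ is a linear function of the states and inputs, $\bar y_j>0$, and the norm is arbitrary. Typically $\nu$ is fixed and $p$ is proportional to $M$.

Since (2) may be infeasible, Deori, Garatti and Prandini, [1], introduce a slack vector $h\ge0$. They draw $N$ independent scenarios $\mathbf w^{(k)}$ from $\mathbb P$ and impose
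$$
\|y_j(\mathbf w^{(k)},\lambda)\|\le\bar y_j+h_j,\qquad j=1,\dots,p,\quad k=1,\dots,N. \tag{3}
$$
A first program minimizes a strictly convex, positive definite cost $L(h)$. A second one minimizes a strictly convex cost $J(\lambda)$ with $h$ frozen. Constraints on the input alone can be kept hard, that is, given no slack. Theorem 1 of [1] states that the solution of this cascade meets the relaxed constraints with probability at least $1-\epsilon$, with confidence $1-\beta$, if
$$
\sum_{i=0}^{d-1}\binom Ni\epsilon^i(1-\epsilon)^{N-i}\le\beta,\qquad d=\dim(\lambda,h). \tag{4}
$$
Condition (4) holds when $N\ge\frac2\epsilon(d+\ln\frac1\beta)$. Because of the feedback gains, $d$ is of order $M^2$.

The cascade relaxes the constraints as little as the scenarios allow. A designer who accepts a relaxation might accept a larger one in exchange for fewer scenarios. The objective of this paper is to find the rate of this exchange.

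We allow any design method, and we let it multiply feasible bounds by up to $\kappa$. For the scalar system $x_{t+1}=u_t+w_t$ with $|x_t|\le1$, and for small $\epsilon$ and $\beta$, the least number of scenarios is of order
$$
\frac1\epsilon\Big(M+\frac{M^2}{\kappa^2}+\ln\frac1\beta\Big).
$$
This is proved up to absolute constants for $\kappa\ge\ln^2M$, and up to a further factor $\min\{\kappa,\ln\ln M\}$ for smaller $\kappa$. Hence no constant enlargement of the bounds removes the quadratic growth in (4). A number of scenarios linear in $M$ is attainable exactly when $\kappa$ is at least of order $\sqrt M$.

The upper bound extends to the general problem (1)–(2) when every constraint can be relaxed. With an extra logarithmic factor, it also applies to the solution of the unmodified cascade. With hard input bounds the saving can disappear: for each $\kappa$, we give an example that needs order $M^2/\epsilon$ scenarios.

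The lower bounds concern methods that know $\mathbb P$ through samples, and they use disturbances that are dependent over time, as [1] permits. They make no claim about independent disturbances or about methods that use the whole distribution.

### 1.1. Paper structure

Related work is discussed in Section 1.2 and notation is set in Section 1.3. Section 2 defines the class of design methods. The results are stated in Section 3 and proved in Sections 4 and 5. Section 6 evaluates the bounds in an example.

### 1.2. Bibliographical remarks

The binomial bound (4) originates in [3], where it is shown to be exact for the optimizer of a fully supported convex program. It can be reduced through the support rank, [4], through the structure of the uncertainty, [5], or a posteriori, [6, 7]. The closest of these works is [5]. For constraints affine in the uncertainty, it replaces $d$ by the number of rows times the uncertainty dimension plus one. This gives linear growth in $M$ for a single stage, but quadratic growth for a joint constraint over the horizon. The tightness results in [3, 7] concern given classes of decision rules with the constraint held fixed. They do not limit a different method that may relax the constraints.

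Scaling is used in [8, 9] to improve the dependence on $\epsilon$, under concentration or tail assumptions. Margins are brought into the scenario approach in [10]. The a priori sample size there depends on bounds on the uncertainty and on the decision, and it is quadratic in the number of constraints. Our upper bounds need no such assumptions. Trade-offs between samples and a multiplicative loss in uniform error also arise for misspecified linear bandits, [11], with a single output and actively chosen queries.

Several tools are borrowed. The upper bounds use volumetric spanners, [12], obtained by the determinant exchange argument of [13, 14]. They also use stable sample compression, [15], its combination with mistake bounds, [16], and a covering argument of the kind in [17]. The lower bounds use the rare-point method of [18]. The set systems behind them are hypergraph analogues of Ruzsa–Szemerédi graphs, [19, 20]. Their construction draws on Behrend's use of squared norms, [21], and on polynomial secret sharing, [22]. To our knowledge, the trade-off itself and the lower bounds for arbitrary methods are new.

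### 1.3. Compact notation

Let $D=n_wM+1$ and $z=(1,\mathbf w)\in\mathbb R^D$. We identify a scenario with its vector $z$. Under an affine policy,
$$
y_j=H_j(\lambda)z,
$$
where $H_j(\lambda)$ is affine in $\lambda$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector, the Frobenius norm of a matrix, or the size of a set. By John's theorem, after a linear change of coordinates in $\mathbb R^\nu$ we may assume
$$
\|y\|\le|y|\le\sqrt\nu\,\|y\|. \tag{5}
$$
As is customary, all maps are taken to be measurable.

## 2. Schemes with a bounded relaxation

A *scheme* is a possibly randomized map from a multisample $\mathbf w^{(1)},\dots,\mathbf w^{(N)}$ to a pair $(\pi,h)$. Here $h\ge0$, and $\pi$ is any causal policy $u_t=\pi_t(w_0,\dots,w_{t-1})$. The violation probability of the pair is
$$
V(\pi,h)=\mathbb P\{\|y_j\|>\bar y_j+h_j\text{ for some }j\}.
$$
The scheme is *valid* if, for every $\mathbb P$, the event $V(\pi,h)>\epsilon$ has probability at most $\beta$.

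Validity alone is cheap. One can fix any policy and scale $\bar y$ until $\lceil\frac1\epsilon\ln\frac1\beta\rceil$ scenarios are covered, as in the second step of [23]. The size of $h$ must therefore be limited.

Call a multisample *feasible* if some affine policy satisfies (3) with $h=0$. A scheme has *inflation* $\kappa\ge1$ if
$$
\bar y+h\le\kappa\bar y\quad\text{whenever the multisample is feasible.} \tag{6}
$$
We denote by $N^\star$ the least $N$ for which a valid scheme with inflation $\kappa$ exists.

The cascade of [1] has inflation 1. Requirement (6) is deliberately weak: it puts no condition on the cost, on the computing time, or on infeasible multisamples.

## 3. Necessary and sufficient number of scenarios

### 3.1. The scalar system

Consider
$$
x_{t+1}=u_t+w_t,\qquad x_0=0,\qquad |x_t|\le1,\quad t=1,\dots,M, \tag{7}
$$
and set
$$
\chi=\begin{cases}1,&\kappa\ge\ln^2M,\\ \min\{\kappa,\ln\ln M\},&\kappa<\ln^2M.\end{cases}
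$$

**Theorem 1.** *There are absolute constants $c_1,c_2>0$ such that, for problem (7) with $M\ge16$, $\epsilon\le1/10$, $\beta\le1/4$ and $\kappa\ge1$,*
$$
\frac{c_1}\epsilon\Big(M+\frac{M^2}{\chi\kappa^2}+\ln\frac1\beta\Big)\le N^\star\le\frac{c_2}\epsilon\Big(M+\frac{M^2}{\kappa^2}+\ln\frac1\beta\Big).
$$
*If $\kappa<2$, then also $N^\star>\lfloor M/2\rfloor^2/(32\epsilon)$.*

*The lower bounds persist if validity is required only for distributions with full support, zero mean and covariance $\varsigma^2I$. Here $\varsigma$ is known to the scheme and is large enough in terms of $M,\kappa,\epsilon,\beta$.*

*Proof:* see Section 5.

The last statement matters because the average quadratic cost used in [1] is computed from the first two moments of $\mathbf w$. That knowledge does not help in the worst case. We do not know whether $\chi$ can be removed when $\kappa$ grows with $M$ but stays below $\ln^2M$.

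### 3.2. General systems

Let $\rho^\star$ be the least $\rho\ge1$ such that (3) is feasible with $\bar y+h=\rho\bar y$.

**Theorem 2.** *Consider (1)–(2), where every constraint may be relaxed. Let $\kappa>1$, $\epsilon,\beta\in(0,1)$ and*
$$
\epsilon N\ge12D+\frac{12D\nu p}{(\kappa-1)^2}+2\ln\frac1\beta. \tag{8}
$$
*Then there is a valid scheme with inflation $\kappa$ that returns an affine policy. It satisfies $\bar y+h\le2\kappa\rho^\star\bar y$ on every multisample, feasible or not.*

*Proof:* see Section 4.

This scheme replaces $J$ by a special quadratic cost. It contains a determinant maximization, and we do not claim that it runs in polynomial time. The next result allows one to keep the convex programs and costs of [1].

**Theorem 3.** *Consider (1)–(2). Let $\kappa>1$, $\epsilon,\beta\in(0,1)$, and let $N$ be even with*
$$
\epsilon N\ge48D+\frac{96D\nu^2p}{(\kappa-1)^2}\ln(3\nu pN)+12\ln\frac4\beta. \tag{9}
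$$
*Then, with confidence at least $1-\beta$, every pair $(\lambda,h)$ with $h\ge0$ that satisfies (3) also satisfies*
$$
\mathbb P\{\|y_j(\mathbf w,\lambda)\|\le\kappa(\bar y_j+h_j)\text{ for all }j\}\ge1-\epsilon .
$$

*Proof:* see Section 4.

### 3.3. Hard input constraints

Theorems 2 and 3 enlarge all the bounds, including those on the input. To see that this cannot be avoided in general, consider
$$
x_{t+1}=\begin{bmatrix}0&0\\1&0\end{bmatrix}x_t+u_t+\begin{bmatrix}1\\0\end{bmatrix}w_t,\qquad x_0=0, \tag{10}
$$
with the constraints $\|u_t\|_\infty\le\bar u$ and $|x_{t+1,2}|\le1$ for $t=0,\dots,M-1$.

**Theorem 4.** *Let $M\ge3$, $\epsilon\le1/10$, $\beta\le1/4$ and $1\le\kappa<\bar u$. Every valid scheme for (10) that has inflation $\kappa$ and gives no slack to the input constraints needs*
$$
N>\frac{\lfloor(M-1)/2\rfloor^2}{32\epsilon}.
$$

*Proof:* see Section 5.

Since $\bar u$ is arbitrary, the order $M^2/\epsilon$ is optimal over the class of problems treated in [1], whatever factor is allowed on the state bounds.

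## 4. Proof of Theorems 2 and 3

We first recall two known facts and include their short proofs.

Consider a rule that is applied to a finite sequence of scenarios and either aborts or returns a set $G\subseteq\mathbb R^D$. Call it *stable of size $\zeta$* if, whenever it does not abort:

- all the scenarios lie in $G$;
- at most $\zeta$ scenarios can be marked so that every subsequence containing them returns the same $G$.

**Lemma 1** ([15]). *For a stable rule of size $\zeta\ge1$, the probability of returning a set with $\mathbb P\{z\notin G\}>\epsilon$ is at most $\exp(2.4\zeta-\epsilon N/2)$.*

*Proof.* The claim is trivial if $N<2\zeta$. Otherwise, split the indices into $2\zeta$ groups, each of size at least $\lfloor N/(2\zeta)\rfloor$. Some $\zeta$ groups contain the marked scenarios, and they return $G$ by themselves.

For a fixed choice of $\zeta$ groups, the returned set is independent of the other scenarios, of which there are at least $N/2-\zeta$. The probability that this set misses a mass above $\epsilon$ and yet contains them all is at most $e^{-\epsilon(N/2-\zeta)}$. There are at most $4^\zeta$ choices, and $1+\ln4<2.4$. ∎

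Given scenarios $z_1,\dots,z_N$, consider the tuples $I$ of $2D$ indices, with repetitions allowed. Let $Z$ be the $D\times2D$ matrix with the corresponding columns. Choose $I$ to maximize first the rank of $ZZ^T$ and then the product of its nonzero eigenvalues, breaking ties lexicographically. Set
$$
\mathcal E=\{Z\mathbf c:\ |\mathbf c|\le1\}.
$$

**Lemma 2** (cf. [13, 14]). *All the scenarios lie in $\mathcal E$. Every subsequence containing the scenarios in $I$ selects the same $Z$.*

*Proof.* Work in the span of the scenarios. There $\Sigma=ZZ^T$ is invertible and has maximal determinant. Fix a scenario $z$, and put $\tau=z^T\Sigma^{-1}z$ and $\tau_i=z_i^T\Sigma^{-1}z_i$. Replacing the column $z_i$ by $z$ multiplies the determinant by
$$
(1+\tau)(1-\tau_i)+(z_i^T\Sigma^{-1}z)^2,
$$
so this quantity is at most 1. Sum over the $2D$ columns and use $\sum_i\tau_i=\operatorname{rank}\Sigma\le D$. This gives $(1+\tau)D\le2D$, whence $|Z^\dagger z|^2=\tau\le1$.

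The second claim holds because deleting other scenarios only deletes competing tuples. ∎

*Proof of Theorem 2*

Compute $I$ and $Z$. Let $\Psi(\lambda)$ be the matrix obtained by stacking the blocks $\Psi_j=H_j(\lambda)Z/\bar y_j$, and write $\|\Psi\mathbf c\|_*=\max_j\|\Psi_j\mathbf c\|$. The matrices $\Psi(\lambda)$ form an affine space.

By Lemma 2, $z_k=Z\mathbf c_k$ with $|\mathbf c_k|\le1$. Scenario $k$ meets the bounds $\rho\bar y$ exactly when $\|\Psi\mathbf c_k\|_*\le\rho$. The columns of $\Psi_j$ are the values of $y_j/\bar y_j$ on the scenarios in $I$. Hence, if these scenarios meet the bounds $\rho\bar y$, then (5) and the triangle inequality give
$$
|\Psi|^2\le2D\nu p\,\rho^2,\qquad \|\Psi\mathbf c_k\|_*\le\sqrt{2D}\,\rho\quad\text{for all }k. \tag{11}
$$
Define $\rho_I$ as $\rho^\star$, but using only the scenarios in $I$. By (11), both minima are attained and
$$
\rho_I\le\rho^\star\le\sqrt{2D}\,\rho_I .
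$$

For $i=0,\dots,\lceil\log_2\sqrt{2D}\rceil$, rule $\mathcal R_i$ sets $\rho=2^i\rho_I$ and $W=I$, and then repeats the following steps.

1. Minimize $|\Psi(\lambda)|^2$ subject to $\|\Psi(\lambda)\mathbf c_k\|_*\le\rho$ for $k\in W$, taking the minimizer $\lambda$ of least norm. Abort if this program is infeasible.
2. If some $k$ has $\|\Psi(\lambda)\mathbf c_k\|_*>\kappa\rho$, add the first such $k$ to $W$. Otherwise stop, and return $\lambda$ with the set $G=\{z:\|H_j(\lambda)z\|\le\kappa\rho\bar y_j\text{ for all }j\}$.

Each added index is new, so the rule terminates. The scheme uses the first rule that does not abort, and it returns $\lambda$ and $h=(\kappa\rho-1)\bar y$.

A rule with $\rho\ge\rho^\star$ cannot abort. The selected level therefore exists and is at most $2\rho^\star$. On a feasible multisample $\rho_I=\rho^\star=1$, so (6) holds.

It remains to prove validity. Let $\Psi$ and $\Psi'$ be consecutive solutions of step 1, and let $k$ be the index added between them. The matrix $\Psi$ is the point of least norm in a convex set that contains $\Psi'$. Thus
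$$
|\Psi'|^2-|\Psi|^2\ge|\Psi'-\Psi|^2\ge\|(\Psi'-\Psi)\mathbf c_k\|_*^2>(\kappa-1)^2\rho^2 .
$$
By (11), a run that does not abort adds at most $2D\nu p/(\kappa-1)^2$ indices.

Mark the scenarios in the final $W$. A subsequence containing them gives the same $Z$ and $\rho$. By induction, it also gives the same solution and the same added scenario at every step. So $\mathcal R_i$ is stable of size
$$
\zeta=2D+\big\lfloor2D\nu p/(\kappa-1)^2\big\rfloor .
$$
There are at most $2D\le e^{\zeta/2}$ rules. By Lemma 1 and a union bound, $V>\epsilon$ has probability at most $\exp(3\zeta-\epsilon N/2)$. This is at most $\beta$ by (8). ∎

*Proof of Theorem 3*

Construct $Z$ and $\mathcal E$ from the first $N/2$ scenarios. By Lemmas 1 and 2, we have $\mathbb P\{z\notin\mathcal E\}\le\epsilon/2$, except with probability at most $\exp(4.8D-\epsilon N/8)\le\beta/2$. From now on we condition on these scenarios. Put $\mathbf c(z)=Z^\dagger z$ if $z\in\mathcal E$, and $\mathbf c(z)=0$ otherwise.

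For a pair satisfying (3), let $\Psi_j=H_j(\lambda)Z/(\bar y_j+h_j)$. Then
$$
|\Psi|^2\le2D\nu p,\qquad\|\Psi\mathbf c(z_k)\|_*\le1\quad\text{for }k>N/2. \tag{12}
$$
Let $\mathcal B$ be the event that some matrix satisfying (12) has $\mathbb P\{\|\Psi\mathbf c(z)\|_*>\kappa\}>\epsilon/2$. It suffices to show that $\Pr(\mathcal B)\le\beta/2$.

Draw $N/2$ auxiliary scenarios. Let $\mathcal B'$ be the event that some matrix satisfying (12) has $\|\Psi\mathbf c\|_*>\kappa$ on at least $\epsilon N/8$ of them. For a matrix that witnesses $\mathcal B$, this count is binomial with mean above $\epsilon N/4\ge8$. Chebyshev's inequality then gives $\Pr(\mathcal B)\le2\Pr(\mathcal B')$.

Fix the $N$ vectors $\mathbf c$ that come from the second half of the sample and from the auxiliary scenarios. Set $\delta=(\kappa-1)/(2\sqrt\nu)$. Given $\Psi$ with $|\Psi|^2\le2D\nu p$, build an approximation $\Phi$, starting from $\Phi=0$. While some entry of some $(\Psi-\Phi)\mathbf c$ exceeds $\delta$ in modulus, add $\pm\delta\mathbf c^T$ to the corresponding row of $\Phi$, using the sign of that entry.

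Each step lowers $|\Psi-\Phi|^2$ by more than $2\delta^2-\delta^2=\delta^2$. There are thus at most $R=8D\nu^2p/(\kappa-1)^2$ steps, each chosen among $2\nu pN$ possibilities. The final $\Phi$ lies in a family of at most $(3\nu pN)^R$ matrices, and this family does not depend on the order of the vectors. By (5), on all $N$ vectors,
$$
\|(\Psi-\Phi)\mathbf c\|_*\le(\kappa-1)/2 .
$$

On $\mathcal B'$, therefore, some $\Phi$ in the family has $\|\Phi\mathbf c\|_*>(\kappa+1)/2$ on at least $\epsilon N/8$ auxiliary vectors and on no original one. Pair the original vectors with the auxiliary ones, and swap each pair independently with probability $1/2$. This preserves their joint distribution. For a fixed $\Phi$, the pattern just described has probability at most $2^{-\epsilon N/8}$ over the swaps. Hence
$$
\Pr(\mathcal B)\le2(3\nu pN)^R\,2^{-\epsilon N/8}\le\beta/2,
$$
by (9) and $8/\ln2<12$. ∎

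## 5. Proof of Theorems 1 and 4

In the hard instances, the first half of the disturbance announces a large pulse in the second half. The announcement determines the sign of the pulse, but through a table that must be learned entry by entry. The difficulty is to make this table large while one affine policy still handles all its entries. This is the purpose of the following set systems.

An *$(n,g,s,\mu)$-design* is a family of blocks $E_{j,a}\subseteq\{0,\dots,n-1\}$, for $j=1,\dots,g$ and $a=1,\dots,s$, of a common size $K\ge1$, such that:

- for each $j$, the blocks $E_{j,1},\dots,E_{j,s}$ are disjoint, with union denoted by $T_j$;
- $|E_{i,a}\cap T_j|\le\mu K$ for all $a$ and all $i\ne j$.

We shall prove two properties.

1. Let $\epsilon\le1/10$ and $\beta\le1/4$. If an $(n,g,s,\mu)$-design exists with $n+g\le M$ and $\kappa<1+1/\mu$, then $N^\star>gs/(32\epsilon)$ for problem (7). Moreover, $N^\star>\ln(1/\beta)/(6\epsilon)$ for every $\kappa$.
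2. There are absolute constants $c_0>0$ and $M_0$ such that, for $M\ge M_0$, $n=\lfloor M/2\rfloor$ and $1\le\kappa\le\sqrt n/48$, an $(n,n,s,1/\kappa)$-design exists with $s\ge c_0n/(\chi\kappa^2)$.

*Proof of Property 1*

Put $t_j=n+j-1$. For a table $\sigma\in\{-1,1\}^{g\times s}$, define the disturbance $\mathbf w^{j,a}$ by
$$
w_t=1\ \text{ for }t\in E_{j,a},\qquad w_{t_j}=(1+1/\mu)\sigma_{j,a},\qquad w_t=0\ \text{ otherwise.}
$$
For $\eta\in(0,1)$, let $\mathbb P_\sigma$ give mass $\eta/(gs)$ to each $\mathbf w^{j,a}$ and mass $1-\eta$ to $0$. Consider the affine policy
$$
u_{t_i}=-\frac1{\mu K}\sum_{a'=1}^s\sigma_{i,a'}\sum_{\tau\in E_{i,a'}}w_\tau,\qquad i=1,\dots,g, \tag{13}
$$
with all other inputs equal to zero. On $\mathbf w^{j,a}$ it gives $x_{t_j+1}=\sigma_{j,a}$, and
$$
|x_{t_i+1}|\le\frac{|E_{j,a}\cap T_i|}{\mu K}\le1\qquad(i\ne j).
$$
All other states are 0 or 1. So every multisample from $\mathbb P_\sigma$ is feasible, and a scheme with inflation $\kappa$ returns bounds that are at most $\kappa<1+1/\mu$.

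Let $Y$ be the fraction of pairs $(j,a)$ for which the returned policy gives $|x_{t_j+1}|\ge1+1/\mu$ on $\mathbf w^{j,a}$. Then $V\ge\eta Y$.

Take $\sigma$ uniformly at random, and draw the labels $(j,a)$ of the scenarios independently of $\sigma$. Suppose that a given label is not drawn. Then the returned policy is independent of $\sigma_{j,a}$. So is the input $u_{t_j}$ that it applies on $\mathbf w^{j,a}$, because the entries of $\mathbf w^{j,a}$ before time $t_j$ do not involve $\sigma$. Whatever this input is, at least one of the two signs gives $|x_{t_j+1}|\ge1+1/\mu$. Therefore
$$
\mathbb E\,Y\ge\frac12\Big(1-\frac\eta{gs}\Big)^N. \tag{14}
$$

Let $\eta=8\epsilon$ and $N\le gs/(32\epsilon)$. Then (14) gives $\mathbb EY\ge3/8$. Since $Y\le1$,
$$
\Pr\{Y>1/8\}\ge\frac{3/8-1/8}{7/8}=\frac27>\beta. \tag{15}
$$
This holds on average over $\sigma$, and hence for some $\sigma$. As $Y>1/8$ implies $V>\epsilon$, the scheme is not valid.

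For the second claim, take $n=g=s=1$, $\mu=1/\kappa$ and $\eta=2\epsilon$, so that $Y\in\{0,1\}$. If $N\le\ln(1/\beta)/(6\epsilon)$, then (14) gives
$$
\Pr\{Y=1\}\ge\tfrac12e^{-2.5\epsilon N}\ge\tfrac12\beta^{5/12}>\beta. \tag{16}
$$
Again the scheme is not valid. ∎

*Proof of Property 2*

The *density* of a design on $n_0$ points, with $s_0$ blocks for each $j$, is $s_0/n_0$. If $n_0\le n$, then $\lfloor n/n_0\rfloor$ disjoint copies form a design on $n$ points with the same $g$ and $\mu$ and at least half the density. It is therefore enough to find designs on at most $n$ points with $g=n$, $\mu=1/\kappa$ and density $\Omega(1/(\chi\kappa^2))$.

**A family of curves.** Let $q$ be a prime with $\ln^2M\le q\le\sqrt n$, and set
$$
r=\Big\lceil\frac{\ln n}{3\ln q}\Big\rceil,\qquad b=\lceil q^{1/4}\rceil .
$$
For large $M$ we have $r\le\ln M\le\sqrt q$ and $n^{1/3}\le q^r<qn^{1/3}$. We also have $q^{r+1}\le n$. Indeed, this is clear if $r=1$, while $q^{r+1}\le q^{3(r-1)}<n$ if $r\ge2$.

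Let $U=\{0,\dots,b-1\}^r\subseteq\mathbb F_q^r$ and $Q(v)=v_1^2+\dots+v_r^2$. For distinct $\omega,\omega'\in U$, the integer $|\omega-\omega'|^2$ lies between 1 and $r(b-1)^2<q$. Hence $Q(\omega-\omega')\ne0$ in $\mathbb F_q$.

Since $|U|^{12}\ge q^{3r}\ge n$, we can choose distinct tuples $(\omega_{j,1},\dots,\omega_{j,12})\in U^{12}$ for $j=1,\dots,n$. For $v\in\mathbb F_q^r$, define
$$
\varphi_j(l)=\sum_{f=1}^{12}\omega_{j,f}\,l^f,\qquad P_{ijv}(l)=Q\big(v+\varphi_i(l)-\varphi_j(l)\big).
$$
If $i\ne j$, let $f$ be the largest index with $\omega_{i,f}\ne\omega_{j,f}$. The coefficient of $l^{2f}$ in $P_{ijv}$ is $Q(\omega_{i,f}-\omega_{j,f})\ne0$. Thus, for every $v$, the polynomial $P_{ijv}$ has degree between 2 and 24, and it takes each value at most 24 times.

**First construction.** Suppose that $m\le q$ and $S\subseteq\mathbb F_q$ satisfy
$$
\big|\{0\le l<m:\ P(l)\in S\}\big|\le m/\kappa\quad\text{for all polynomials }P\text{ with }1\le\deg P\le24. \tag{17}
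$$
Every translate of $S$ also satisfies (17). By averaging over translates, we may assume that at least $q^{r-1}|S|$ vectors $v$ have $Q(v)\in S$. For these $v$, define
$$
E_{j,v}=\{(l,\,v+\varphi_j(l)):\ 0\le l<m\}\subseteq\{0,\dots,m-1\}\times\mathbb F_q^r .
$$
The ground set has $mq^r\le n$ points. The blocks have size $m$ and are disjoint for fixed $j$. The point of $E_{i,v}$ with first coordinate $l$ lies in $T_j$ exactly when $P_{ijv}(l)\in S$. By (17), this is a design with $\mu=1/\kappa$ and density at least $|S|/(qm)$.

*The case $\kappa\ge\ln^2M$.* By Bertrand's postulate, choose a prime $q\in[24\kappa,48\kappa]$. Take $m=q$ and let $S$ be a single point. Then (17) holds, and the density is at least $(48\kappa)^{-2}$, as required.

*The case $\kappa<\ln^2M$.* Choose a prime $q\in[\ln^3M,2\ln^3M]$ and set $m=\lceil1248\,\kappa\ln q\rceil$. For large $M$, we have $m\le q\le\sqrt n$. Put each element of $\mathbb F_q$ in $S$ independently with probability $1/(4\kappa)$.

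For a fixed $P$, the left side of (17) is $X=\sum_\alpha m_\alpha\mathbf 1\{\alpha\in S\}$, where $0\le m_\alpha\le24$ and $\sum_\alpha m_\alpha=m$. Since $e^x-1\le2x$ on $[0,1]$, we get $\mathbb Ee^{X/24}\le e^{m/(48\kappa)}$. By Markov's inequality,
$$
\Pr\{X>m/\kappa\}\le e^{-m/(48\kappa)}\le q^{-26}.
$$
There are at most $q^{25}$ polynomials, so (17) fails with probability at most $1/q$. By Chebyshev's inequality, $|S|<q/(8\kappa)$ has probability at most $16\kappa/q\le16/\ln M$. For large $M$, some $S$ avoids both events. The resulting density is at least
$$
\frac1{8\kappa m}=\Omega\Big(\frac1{\kappa^2\ln\ln M}\Big).
$$

**Second construction.** It remains to reach density $\Omega(\kappa^{-3})$ when $\kappa<\ln^2M$. The idea is to let each point carry its own set $S$, encoded in a short array.

Keep $q\in[\ln^3M,2\ln^3M]$, and now let $m\in[28\kappa,56\kappa]$ be a prime. For large $M$ we have $m\le q$. Since $b^4\ge q$, each $\alpha\in\{0,\dots,q-1\}$ has four digits $\alpha_1,\dots,\alpha_4$ in base $b$. For an array $F\in\mathbb F_m^{4\times b}$ with columns indexed by digits, put
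$$
F[\alpha]=\sum_{f=1}^4F_{f,\alpha_f}.
$$
For $\xi\in\mathbb F_m$, let $G^{\alpha,\xi}$ be the array whose row $f$ is $0$ in column $\alpha_f$ and $\xi^f$ elsewhere. Then
$$
G^{\alpha,\xi}[\alpha']=\sum_{f:\ \alpha'_f\ne\alpha_f}\xi^f . \tag{18}
$$
This is zero if $\alpha'=\alpha$. Otherwise it is a polynomial in $\xi$ of degree between 1 and 4.

The ground set is $\{0,\dots,m-1\}\times\mathbb F_m\times\mathbb F_q^r\times\mathbb F_m^{4\times b}$. Its size is
$$
m^{2+4b}q^r\le n^{1/3}\exp\big(O((\ln M)^{3/4}\ln\ln M)\big),
$$
which is at most $n$ for large $M$. For each of the $q^rm^{4b-1}$ pairs $(v,F)$ with $F[Q(v)]=0$, define
$$
E_{j,(v,F)}=\big\{\big(l,\ \xi,\ v+\varphi_j(l),\ F+G^{Q(v),\xi}\big):\ 0\le l<m,\ \xi\in\mathbb F_m\big\}.
$$
These blocks have size $m^2$. For fixed $j$, a point determines first $v$ and then $F$, so the blocks are disjoint. The density is $m^{-3}\ge(56\kappa)^{-3}$.

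By (18), every point $(l,\xi,v',F')$ of $T_j$ satisfies $F'[Q(v'-\varphi_j(l))]=0$. Let $i\ne j$. The point of $E_{i,(v,F)}$ indexed by $(l,\xi)$ can thus lie in $T_j$ only if
$$
F[\alpha']+G^{Q(v),\xi}[\alpha']=0,\qquad\alpha'=P_{ijv}(l).
$$
At most 24 values of $l$ have $\alpha'=Q(v)$. For each other $l$, at most four values of $\xi$ solve this equation, by (18). Hence
$$
|E_{i,(v,F)}\cap T_j|\le24m+4m\le m^2/\kappa .
$$
Taking the better of the two constructions proves Property 2. ∎

*Proof of Theorem 1*

For $\kappa\ge2$, the upper bound follows from Theorem 2 with $\nu=1$, $p=M$ and $D=M+1$. For $\kappa<2$, it follows from (4), applied to the cascade with $L=|h|^2$, $J=|\lambda|^2$ and $d=M(M+3)/2$.

For the lower bounds, let $n=\lfloor M/2\rfloor$. The $n$ singletons form an $(n,1,n,1/\kappa)$-design. Property 1 then gives
$$
N^\star>\frac n{32\epsilon},\qquad N^\star>\frac{\ln(1/\beta)}{6\epsilon}.
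$$
If $M\ge M_0$ and $\kappa\le\sqrt n/48$, Properties 1 and 2 also give
$$
N^\star>\frac{c_0n^2}{32\epsilon\chi\kappa^2}.
$$
In the remaining cases $M^2/(\chi\kappa^2)=O(M)$, so this term is covered by the first bound. Averaging the bounds proves the main inequality. Using the same singletons for every $j$ gives an $(n,n,n,1)$-design, which proves the claim for $\kappa<2$.

Finally, let $\bar{\mathbf w}_\sigma$ and $\Sigma_\sigma$ be the mean and the second moment matrix of $\mathbb P_\sigma$. Move a mass $\delta\in(0,1-\eta)$ from the atom at zero to the Gaussian distribution with mean $-\bar{\mathbf w}_\sigma/\delta$ and covariance
$$
(\varsigma^2I-\Sigma_\sigma)/\delta-\bar{\mathbf w}_\sigma\bar{\mathbf w}_\sigma^T/\delta^2 .
$$
Only finitely many distributions were used above, so all these matrices are positive definite for large $\varsigma$. Each new distribution has full support, zero mean and covariance $\varsigma^2I$.

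The atoms $\mathbf w^{j,a}$ keep their mass, so $V\ge\eta Y$ still holds on feasible multisamples. The distribution of the multisample changes by at most $N\delta$ in total variation. The margins over $\beta$ in (15) and (16) do not depend on the scheme, and $N$ is bounded in each argument. Choosing first $\delta$ small and then $\varsigma$ large thus preserves all the lower bounds. ∎

*Proof of Theorem 4*

Let $n=\lfloor(M-1)/2\rfloor$. Take the $(n,n,n,1)$-design of singletons and the distributions $\mathbb P_\sigma$ with $\eta=8\epsilon$, and multiply all disturbances by $\bar u$.

The first state obeys $x_{t+1,1}=u_{t,1}+w_t$. With policy (13) on the first input, we have $|u_{t,1}|\le\bar u$ and $|x_{t,1}|\le\bar u$. The second input $u_{t,2}=-x_{t,1}$ is affine in the past disturbances, respects its bound, and keeps $x_{t,2}=0$. So every multisample is feasible, and the returned state bounds are at most $\kappa$.

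Now take any policy, and suppose that $|x_{t_j+1,1}|\ge2\bar u$. We have $t_j+2\le M$ and
$$
x_{t_j+2,2}=x_{t_j+1,1}+u_{t_j+1,2}.
$$
Either $|u_{t_j+1,2}|>\bar u$, or $|x_{t_j+2,2}|\ge\bar u>\kappa$. A returned bound is violated in both cases.

Hence $V\ge\eta Y$, where $Y$ is the fraction of pairs $(j,a)$ whose disturbance gives $|x_{t_j+1,1}|\ge2\bar u$. The derivation of (14) and (15) applies unchanged, with $gs=n^2$. ∎

## 6. Numerical example

Consider (7) with $M=1000$, $\epsilon=0.1$ and $\beta=10^{-6}$, so that $d=501\,500$. The table evaluates the formulas above; no simulation is involved.

| Inflation | Result | Number of scenarios |
|---|---|---|
| $\kappa=1$ | cascade of [1], condition (4) | more than $5.0\cdot10^6$ prescribed |
| $\kappa<2$ | any scheme, Theorem 1 | more than $78\,125$ necessary |
| $\kappa=11$ | Theorem 2 | $1.33\cdot10^6$ sufficient |
| $\kappa=33$ | Theorem 2 | $2.4\cdot10^5$ sufficient |

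Here (8) improves on (4) from about $\kappa=6$ onwards. The constants have not been optimized. In particular, the constant $c_1$ obtained from Property 2 is very small, so that bound should be read as a statement on the order of growth.

## References

[1] L. Deori, S. Garatti, M. Prandini, A relaxation technique to ensure feasibility in stochastic control with input and state constraints, arXiv:1610.06315, 2016.

[2] P. Goulart, E. Kerrigan, J. Maciejowski, Optimization over state feedback policies for robust control with constraints, Automatica 42 (2006).

[3] M. C. Campi, S. Garatti, The exact feasibility of randomized solutions of uncertain convex programs, SIAM J. Optim. 19 (2008).

[4] G. Schildbach, L. Fagiano, M. Morari, Randomized solutions to convex programs with multiple chance constraints, SIAM J. Optim. 23 (2013).

[5] X. Zhang, S. Grammatico, G. Schildbach, P. Goulart, J. Lygeros, On the sample size of random convex programs with structured dependence on the uncertainty, Automatica 60 (2015).

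[6] M. C. Campi, S. Garatti, Wait-and-judge scenario optimization, Math. Program. 167 (2018).

[7] G. C. Calafiore, Foundations and limits of risk guarantees for scenario decisions, arXiv:2612.34351, 2026.

[8] A. Nemirovski, A. Shapiro, Scenario approximations of chance constraints, in: Probabilistic and Randomized Methods for Design under Uncertainty, Springer, 2006.

[9] J. Choi, A. Deo, C. Lagoa, A. Subramanyam, Decision scaling for rare chance-constrained programs, arXiv:2603.17344, 2026.

[10] F. Lauer, Margin theory for the scenario-based approach to robust optimization in high dimension, arXiv:2303.03891, 2023.

[11] T. Lattimore, C. Szepesvári, G. Weisz, Learning with good feature representations in bandits and in RL with a generative model, ICML, 2020.

[12] E. Hazan, Z. Karnin, Volumetric spanners: an efficient exploration basis for learning, J. Mach. Learn. Res. 17 (2016).

[13] V. Madan, M. Singh, U. Tantipongpipat, W. Xie, Combinatorial algorithms for optimal design, COLT, 2019.

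[14] A. Bhaskara, S. Mahabadi, A. Vakilian, Tight bounds for volumetric spanners and applications, arXiv:2310.00175, 2023.

[15] O. Bousquet, S. Hanneke, S. Moran, N. Zhivotovskiy, Proper learning, Helly number, and an optimal SVM bound, COLT, 2020.

[16] S. Hanneke, A. Kontorovich, Stable sample compression schemes: new applications and an optimal SVM margin bound, ALT, 2021.

[17] T. Zhang, Covering number bounds of certain regularized linear function classes, J. Mach. Learn. Res. 2 (2002).

[18] A. Ehrenfeucht, D. Haussler, M. Kearns, L. Valiant, A general lower bound on the number of examples needed for learning, Inform. and Comput. 82 (1989).

[19] I. Z. Ruzsa, E. Szemerédi, Triple systems with no six points carrying three triangles, in: Combinatorics (Keszthely, 1976), North-Holland, 1978.

[20] N. Alon, A. Moitra, B. Sudakov, Nearly complete graphs decomposable into large induced matchings and their applications, J. Eur. Math. Soc. 15 (2013).

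[21] F. A. Behrend, On sets of integers which contain no three terms in arithmetical progression, Proc. Natl. Acad. Sci. USA 32 (1946).

[22] A. Shamir, How to share a secret, Commun. ACM 22 (1979).

[23] A. Carè, S. Garatti, M. C. Campi, FAST—fast algorithm for the scenario technique, Oper. Res. 62 (2014).
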